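\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\lcb}{\mathrm{LCB}}

\title{A Simpler Proof of the Player-optimal Stable Regret Bound\\ in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching market with bandit feedback, $N$ players learn their preferences while competing for $K$ arms. \citet{kong2023} proved that their explore-then-Gale-Shapley (ETGS) algorithm has player-optimal stable regret $O(K\log T/\Delta^2)$, where $T$ is the horizon and $\Delta$ is the smallest gap among any player's $N+1$ best arms. Their proof identifies the last phase of ETGS with an offline Gale-Shapley run, bounds the length of that run, and invokes the stability and optimality of its output. We replace these steps by one short induction from the definition of stability: no player ever moves past its partner in a stable matching, and fewer than $N$ arms come before that partner. The only outside result in our proof is the subgaussian tail bound. The algorithm, the assumptions and the gap are unchanged, and the explicit bound is slightly smaller than the original one.
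\end{abstract}

\section{Introduction}

Stable matching is the standard notion of equilibrium for a market with two sides, such as employers and workers \citep{gale1962}. When one side must discover its preferences by being matched repeatedly, the market becomes a bandit problem with competing players \citep{das2005,liu2020}. A market can have many stable matchings. The most demanding benchmark among them is the one that the players like best, and the reward lost against it is the player-optimal stable regret.

\citet{kong2023} bounded this regret by $O(K\log T/\Delta^2)$ for arbitrary strict preferences, with no central platform and no knowledge of $\Delta$. In their ETGS algorithm, the players explore until each is sure of its $N$ best arms, and then propose down their lists. Their analysis charges a player for every round in which the market as a whole is not at the player-optimal stable matching. It must therefore show that the proposals settle, how soon they settle, and where.

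The regret of one player depends on less. A round in which it holds an arm at least as good as its benchmark costs it nothing, even if the matching in that round is unstable. We build the proof on this observation.

\subsection{Our Contributions}

We give a short, self-contained proof of the main theorem of \citet{kong2023}.

\begin{theorem}[informal]\label{thm:informal}
Under ETGS (Algorithm~\ref{alg}), every player $p_i$ has player-optimal stable regret
\[
Reg_i(T)=O(K\log T/\Delta^2).
\]
\end{theorem}

The precise version, Theorem~\ref{thm:main}, implies their explicit inequality with all its constants.

The simplification is in the matching part of the argument. The original proof rests on four facts about the Gale-Shapley (GS) procedure:
\begin{enumerate}
\item Its output is stable and player-optimal, which is imported from \citet[Theorems 1 and 2]{gale1962}.
\item At most $N$ arms receive a proposal during a run.
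\item A run ends within $N^2$ steps.
\item The last phase of ETGS, on the learned lists, reproduces the run on the true preferences.
\end{enumerate}
We use none of them. They are replaced by Lemma~\ref{lem:proposals}, which never asks whether the proposals converge or whether any matching that is played is stable. The lemma also lowers the charge for the last phase to $N-1$ rounds (Table~\ref{table}). The statistical part remains the usual confidence-interval argument, as in \citet{kong2023}, and is proved in full in Lemma~\ref{lem:explore}.

\begin{table}[htbp]
\centering
\caption{Rounds charged to a player for one GS phase in analyses of ETGS and its relatives.}\label{table}
\smallskip
\begin{tabular}{lll}
\toprule
 & Rounds charged & Setting\\
\midrule
\citet{kong2023} & $N^2$ & ETGS\\
\citet{pagare2024} & $K^2$ & ETGS with a shared blackboard\\
\citet{parikh2024} & $N^2-2N+2$ & contextual markets\\
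\citet{kunisetty2026} & $O(N^2)$ & ETGS with risk-sensitive utilities\\
This paper & $N-1$ & ETGS\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Bandit learning in matching markets goes back to \citet{das2005}. \citet{liu2020} defined stable regret and bounded its player-optimal version for explore-then-commit algorithms tuned with the gap. For decentralized markets with an unknown gap, \citet{liu2021} bounded the regret against the players' worst stable matching. \citet{basu2021} obtained player-optimal regret of order $\log^{1+\varepsilon}T$, plus a term exponential in a power of $1/\Delta$. Logarithmic player-optimal bounds were found independently by \citet{zhang2022} and \citet{kong2023}. With a different algorithm, \citet{kong2024} later obtained $O(N^2\log T/\Delta^2+K\log T/\Delta)$. The survey of \citet{li2025} covers further results.

The closest streamlining of ETGS that we know is that of \citet{pagare2024}, who allow both sides to learn. Their blackboard makes sub-phases unnecessary, but it changes the algorithm, and their bound uses the minimum gap over all arms. Their analysis still relies on GS reaching the player-optimal stable matching.

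Two earlier ideas underlie our proof. The first is the induction by which \citet[Theorem 2]{gale1962} show that no applicant is rejected by a stable partner. The induction in Lemma~\ref{lem:proposals} is a version of theirs. The second is the lemma on valid rankings of \citet{liu2020}, which asks only that each player end up at least as well off as in the benchmark. That lemma concerns the final output of a central GS computation, and its proof invokes the optimality theorem. What we add is to run the induction directly on the rounds that are played, to read the top-$N$ property off the same stability condition, and to charge each player only for its own rejections.

\section{Preliminaries}

We use the model of \citet{kong2023}. There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$ with $N\le K$, and the horizon $T$ is known. We take $K\ge2$ and $T\ge 2$, as the original statement implicitly does. Logarithms are natural, $[n]=\{1,\dots,n\}$, and in subscripts an arm is identified with its number.

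Player $p_i$ has unknown, distinct values $\mu_{i,1},\dots,\mu_{i,K}\in[0,1]$ for the arms and prefers larger values. Each arm has a fixed strict ranking of the players. Everyone prefers any partner to being unmatched.

In round $t$, each player proposes to one arm or abstains, and each arm that receives proposals accepts its favorite proposer. If $a_j$ accepts $p_i$, then the reward $X_i(t)$ is an independent draw from a fixed $1$-subgaussian distribution with mean $\mu_{i,j}$. An unmatched player gets $X_i(t)=0$. The matched pairs are made public after each round.

\paragraph{Stability.}
Given a matching $m$, write $m_i$ for the arm of $p_i$. Let $B_i$ be the set of arms that $p_i$ strictly prefers to $m_i$, which is the set of all arms if $p_i$ is unmatched. The matching is \emph{stable} if no player and arm prefer each other to what $m$ gives them. In other words, for every $i$,
\begin{equation}\label{eq:stable}
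\text{each arm in $B_i$ is matched by $m$ to a player that it prefers to $p_i$.}
\end{equation}

\paragraph{Player-optimal Stable Regret.}
The benchmark $m^*$ is the stable matching that every player weakly prefers to all other stable matchings, and
\[
Reg_i(T)=T\mu_{i,m_i^*}-\mathbb{E}\Big[\sum_{t=1}^T X_i(t)\Big].
\]
The only property of $m^*$ that we use is \eqref{eq:stable}.

\section{Algorithm}

Algorithm~\ref{alg} is the ETGS algorithm of \citet{kong2023}, written compactly. Let $T_{i,j}$ be the number of rewards that $p_i$ has received from $a_j$ in exploration rounds so far, and let $\hat\mu_{i,j}$ be their average. The confidence bounds are
\[
\lcb_{i,j}=\hat\mu_{i,j}-\sqrt{6\log T/T_{i,j}},\qquad
\ucb_{i,j}=\hat\mu_{i,j}+\sqrt{6\log T/T_{i,j}},
\]
taken to be $-\infty$ and $+\infty$ if $T_{i,j}=0$. An ordering $\sigma=(\sigma_1,\dots,\sigma_K)$ of the arms is \emph{certified} for $p_i$ if
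\begin{equation}\label{eq:test}
\lcb_{i,\sigma_k}>\ucb_{i,\sigma_{k+1}}\ \text{ for }1\le k<N,
\qquad
\lcb_{i,\sigma_N}>\ucb_{i,\sigma_k}\ \text{ for }N<k\le K.
\end{equation}

\begin{algorithm}[htb]
\caption{ETGS \citep{kong2023}, as run by player $p_i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Phase 1} (rounds $1,\dots,N$). Propose to $a_1$ until accepted, and to $a_2$ afterwards. Let the index $I_i$ be the round in which $a_1$ accepts.
\STATE \textbf{Phase 2.}
\FOR{sub-phase $\ell=1,2,\dots$}
\STATE Explore for $2^\ell$ rounds: in round $t$, propose to arm number $((I_i+t-1)\bmod K)+1$.
\STATE Monitor for one round: propose to $a_{I_i}$ if some ordering is certified, and abstain otherwise.
\STATE If $N$ pairs were matched in that round, take a certified ordering as the list and go to Phase 3.
\ENDFOR
\STATE \textbf{Phase 3.} Start at the first arm of the list. In each round, propose to the current arm, and move to the next arm if rejected.
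\end{algorithmic}
\end{algorithm}

Arm $a_1$ accepts one new player in each round of Phase 1, so the indices are distinct elements of $[N]$. As $N\le K$, no two proposals collide in Phase 2. Hence all players enter Phase 3 together, after the first sub-phase that ends with every player having a certified ordering. Play stops after round $T$, whichever phase is running.

\section{Theoretical Analysis}

The bound is stated in terms of the same gaps as in \citet{kong2023}.

\begin{definition}
Let $\Delta\in(0,1]$ be the smallest difference between two of the $\min\{N+1,K\}$ largest values of a player, minimized over the players. Let $\Delta_{i,\max}=\mu_{i,m_i^*}$.
\end{definition}

\begin{theorem}[precise form of Theorem~\ref{thm:informal}]\label{thm:main}
If all players follow Algorithm~\ref{alg}, then for every $i\in[N]$,
\[
Reg_i(T)\le\Big(\frac{166K\log T}{\Delta^2}+4NK\Big)\Delta_{i,\max}
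\le\frac{178K\log T}{\Delta^2}\,\Delta_{i,\max}.
\]
\end{theorem}

The bound stated by \citet{kong2023} is
\[
\Big(N+\frac{192K\log T}{\Delta^2}+\log\Big(\frac{192K\log T}{\Delta^2}\Big)+N^2+2NK\Big)\Delta_{i,\max}.
\]
All five terms in the parentheses are positive, and the second alone exceeds $178K\log T/\Delta^2$. Their theorem therefore follows from Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:main}}

Put $L=\log T/\Delta^2$. For each pair $(i,j)$, draw $T$ independent rewards in advance, to be handed out in order when $p_i$ explores $a_j$. Let $\cE$ be the event that, for every pair and every $n\in[T]$, the average of the first $n$ of these rewards is within $2\sqrt{\log T/n}$ of $\mu_{i,j}$. By the tail bound (Lemma~\ref{lem:tail}) and a union bound,
\[
\mathbb{P}(\cE^c)\le NKT\cdot 2T^{-2}=2NK/T.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_i$ count the rounds in which $p_i$ is unmatched or holds an arm worse than $m_i^*$. The mean reward of $p_i$ is at least $0$ in those rounds and at least $\mu_{i,m_i^*}$ in all others. Hence $Reg_i(T)\le\mathbb{E}[C_i]\,\Delta_{i,\max}$.

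Suppose that $\cE$ holds. Phase 1 contributes at most $N$ to $C_i$. By Lemma~\ref{lem:explore}, Phase 2 contributes at most $166KL+3$, and the lists it produces satisfy the hypothesis of Lemma~\ref{lem:proposals}. By that lemma with $m=m^*$, Phase 3 contributes at most $N-1$. Since $C_i\le T$ when $\cE$ fails, and $K\ge2$,
\[
\mathbb{E}[C_i]\le 166KL+2N+2+T\,\mathbb{P}(\cE^c)\le 166KL+4NK.
\]
This is the first inequality. For the second, a player's $N$ largest values lie in $[0,1]$ and are at least $\Delta$ apart. So $N\le 1+1/\Delta\le 2/\Delta^2\le 3L$, where the last step uses $3\log 2>2$.
\end{proof}

It remains to prove the two lemmas. The first takes the place of the whole analysis of GS.

\begin{lemma}\label{lem:proposals}
Let $m$ be any stable matching, and suppose that each player's list begins with its $N$ best arms in the true order. Then $m$ matches every player, and in all but at most $N-1$ rounds of Phase 3, player $p_i$ holds $m_i$ or an arm that it prefers to $m_i$.
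\end{lemma}

\begin{proof}
By \eqref{eq:stable}, the arms in $B_i$ are matched to distinct players other than $p_i$, so $|B_i|\le N-1<K$. Thus $m$ matches $p_i$, and the list of $p_i$ begins with the arms of $B_i$, followed by $m_i$.

We claim that in every round, every $p_i$ proposes within $B_i\cup\{m_i\}$. This is true in the first round of the phase, and it stays true as long as no $p_i$ is rejected by $m_i$. Consider a round in which the claim holds and $p_i$ proposes to $m_i$. Any other player $p_k$ proposing to that arm has $m_i\in B_k$, because $m_i\ne m_k$. By \eqref{eq:stable}, the arm prefers its partner $p_i$ to $p_k$. So $p_i$ is accepted, and the claim follows by induction.

Thus $p_i$ is rejected only by arms of $B_i$, at most once by each. In every other round it holds an arm of $B_i\cup\{m_i\}$.
\end{proof}

The second lemma shows that exploration supplies such lists in time.

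\begin{lemma}\label{lem:explore}
On $\cE$, every ordering certified for a player begins with that player's $N$ best arms in the true order, and at most $166KL+3$ of the $T$ rounds belong to Phase 2.
\end{lemma}

\begin{proof}
On $\cE$, each interval $[\lcb_{i,j},\ucb_{i,j}]$ contains $\mu_{i,j}$, because $2<\sqrt6$. Each inequality in \eqref{eq:test} then implies the same inequality between the true values. This proves the first assertion.

If $T_{i,j}\ge81L$, both ends of the interval are within $(2+\sqrt6)\Delta/9<\Delta/2$ of $\mu_{i,j}$. For the true ordering, \eqref{eq:test} compares only arms whose values differ by at least $\Delta$. So a sub-phase that ends with all $T_{i,j}\ge81L$ is the last one.

Let $\ell+1$ be the last sub-phase that begins by round $T$ (if none does, we are done). The preceding sub-phases take $u=\sum_{r=1}^{\ell}(2^r+1)=2^{\ell+1}-2+\ell$ rounds and leave some $T_{i,j}<81L$. This includes the case $\ell=0$, where all counts are zero. Sub-phase $r$ gives every pair at least $\lfloor 2^r/K\rfloor\ge(2^r+1)/K-1$ samples. Summing over $r\le\ell$ gives
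\[
u/K-\ell<81L.
\]
Since $2^\ell\le T$, we have $\ell\le2\log T\le2L$, and hence $u\le83KL$. The last sub-phase adds at most $2^{\ell+1}+1\le u+3$ rounds, for a total of at most $166KL+3$.
\end{proof}

The term $\ell$ in the last display covers a rounding effect that the original count passes over. Monitoring rounds use up positions in the exploration cycle, so the arms are not sampled equally often. For $K=3$, a player's counts after two sub-phases are $3$, $2$ and $1$. Defining $\cE$ with the constant $2$ instead of $\sqrt6$ leaves room for this loss below the original constant $192$.

\section{Conclusion}

The regret bound for ETGS follows from one concentration event, a count of exploration rounds, and the definition of stability. A stable matching limits how far any player can move down its list, and this limit holds in every round, so the convergence of the proposals never enters the proof. Lemma~\ref{lem:proposals} does not depend on how the lists were learned. It therefore applies equally to other algorithms that learn each player's $N$ best arms in order and then run the same proposal phase.

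\begin{thebibliography}{99}

\bibitem[Basu et~al.(2021)]{basu2021}
S.~Basu, K.~A. Sankararaman and A.~Sankararaman.
Beyond $\log^2(T)$ regret for decentralized bandits in matching markets.
In \emph{ICML}, 2021.

\bibitem[Das and Kamenica(2005)]{das2005}
S.~Das and E.~Kamenica.
Two-sided bandits and the dating market.
In \emph{IJCAI}, 2005.

\bibitem[Gale and Shapley(1962)]{gale1962}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[Kong and Li(2023)]{kong2023}
F.~Kong and S.~Li.
Player-optimal stable regret for bandit learning in matching markets.
In \emph{SODA}, 2023. arXiv:2307.10890. We follow the arXiv version.

\bibitem[Kong et~al.(2024)]{kong2024}
F.~Kong, Z.~Wang and S.~Li.
Improved analysis for bandit learning in matching markets.
In \emph{NeurIPS}, 2024.

\bibitem[Kunisetty and Ghosh(2026)]{kunisetty2026}
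A.~Kunisetty and A.~Ghosh.
Matching markets meet cumulative prospect theory: Towards optimal and adversarially robust learning.
arXiv:2606.19883, 2026.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Li et~al.(2025)]{li2025}
S.~Li, Z.~Wang and F.~Kong.
A survey on bandit learning in matching markets.
In \emph{IJCAI}, pages 10546--10554, 2025.

\bibitem[Liu et~al.(2020)]{liu2020}
L.~T. Liu, H.~Mania and M.~I. Jordan.
Competing bandits in matching markets.
In \emph{AISTATS}, pages 1618--1628, 2020.

\bibitem[Liu et~al.(2021)]{liu2021}
L.~T. Liu, F.~Ruan, H.~Mania and M.~I. Jordan.
Bandit learning in decentralized matching markets.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Pagare and Ghosh(2024)]{pagare2024}
T.~Pagare and A.~Ghosh.
Explore-then-commit algorithms for decentralized two-sided matching markets.
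arXiv:2408.08690, 2024.

\bibitem[Parikh et~al.(2024)]{parikh2024}
S.~Parikh, S.~Basu, A.~Ghosh and A.~Sankararaman.
Competing bandits in decentralized contextual matching markets.
arXiv:2411.11794, 2024.

\bibitem[Zhang et~al.(2022)]{zhang2022}
Y.~Zhang, S.~Wang and Z.~Fang.
Matching in multi-arm bandit with collision.
In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Technical Lemma}

\begin{lemma}[{\citealp[Corollary 5.5]{lattimore2020}}]\label{lem:tail}
Let $\bar Y$ be the average of $n$ independent random variables $Y_1,\dots,Y_n$ of mean $\mu$, where each $Y_s-\mu$ is $1$-subgaussian. Then $\mathbb{P}(|\bar Y-\mu|\ge\varepsilon)\le2\exp(-n\varepsilon^2/2)$ for all $\varepsilon>0$.
\end{lemma}

\end{document}
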